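# PAC-Bayes Risk Bounds for Sample-Compressed Classifiers with Priors Normalized on the Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes theorem of Laviolette and Marchand (2007) requires the prior over compression sets to be fixed before the data are seen. A classifier built from $d$ of the $m$ training examples is therefore charged about $\ln\binom md$. We prove a PAC-Bayes theorem in which each compression set may be weighted by its contents and by its training errors, and the weights are then normalized on the training data. The price is an additive $d/m$, plus lower-order terms. No stability of the learner is assumed. The new bound can be of order $d/m$ when the earlier theorem gives at least order $(d/m)\ln(m/d)$ for every posterior. For learners that maximize a score, it recovers the leading term of the best stable-compression bounds. A lower bound shows that the term $d/m$ and the dependence on the new complexity are simultaneously optimal, leading constants included.

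**Keywords:** PAC-Bayes, sample compression, data-dependent priors, localization, stable compression

## 1. Introduction

PAC-Bayes theorems (McAllester, 1999; Seeger, 2002; Langford, 2005) bound the risk of a randomized classifier through its training error and the divergence between a posterior and a prior. Laviolette and Marchand (2007) extended them to the sample-compression setting of Littlestone and Warmuth (1986), where a classifier is rebuilt from a few training examples and a message.

Their prior over the indices of these examples may not depend on the data. The bound thus pays for all $\binom md$ compression sets of size $d$, even when inspecting the sample would rule out nearly all of them. Later versions (Germain et al., 2015; Bazinet et al., 2025) sharpen the additive logarithm and admit other losses, but keep this cost. It is unavoidable in the worst case (Floyd and Warmuth, 1995; Hanneke and Kontorovich, 2019), so a bound that avoids it must use more information about the problem.

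We allow any prior of the form
$$\frac{(\text{weight depending on the compression set and the message})\times e^{-\gamma\,(\text{training errors})}}{\text{total of these quantities over the observed sample}},$$
where $\gamma\ge0$ may be chosen after seeing the data. The simplest case already shows the effect. Fix a rule that declares each compression set admissible or not, and let $N(S)$ count the admissible sets in the training sequence $S$. With high probability, every admissible set of size $d$ that yields a consistent classifier has risk at most
$$\frac{\ln N(S)+d}{m}+\text{lower-order terms}.$$

Two lines of work are closest to this result. The first concerns *stable* compression schemes, whose output does not change when unselected examples are deleted. For these, Bousquet et al. (2020) and Hanneke and Kontorovich (2021) removed the logarithmic factor, and Campi and Garatti (2023) obtained the sharp leading term (see also Garatti and Campi, 2026; Paccagnan and Tirlea, 2026). These results certify only the output of a stable learner, whereas ours holds for all posteriors at once.

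The second is *localization*. The shell bounds of Langford and McAllester (2004) and the empirical Gibbs priors of Catoni (2007) discount the classifiers of a data-independent class that make many training errors. The factor $e^{-\gamma(\text{training errors})}$ is Catoni's idea. His transductive bounds also reach compression schemes, but with priors that involve a second sample. Our contribution concerns non-empty compression sets and a normalizer computed from $S$ alone. The difficulty is that the same example then builds some classifiers and tests others.

Section 2 fixes notation and Section 3 recalls the theorem to be improved. Section 4 states and proves the main result, Theorem 3. Sections 5 and 6 compare it with earlier bounds for stochastic averages and for single classifiers. Section 7 proves the lower bound.

## 2. Basic Definitions

The training sequence $S=(z_1,\dots,z_m)$ is drawn i.i.d. from a distribution $D$ on $\mathcal X\times\{-1,+1\}$. An index set $\mathbf i\subseteq[m]=\{1,\dots,m\}$ selects a subsequence $S_{\mathbf i}$. A fixed *reconstruction function* maps $S_{\mathbf i}$ and a message $\sigma$ to a classifier, which we identify with $h=(\mathbf i,\sigma)$. All functions and kernels are assumed measurable.

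Let $R(h)$ be the probability that $h$ errs on a fresh example. Put $d(h)=|\mathbf i|$ and $n(h)=m-|\mathbf i|$, and let $k(h)$ count the errors of $h$ on the $n(h)$ examples outside $\mathbf i$.

A posterior $Q$ is a distribution over pairs $h$. The Gibbs classifier $G_Q$ predicts with a random $h\sim Q$, so $R(G_Q)=\mathbf E_Q R(h)$. The majority vote $B_Q$ satisfies $R(B_Q)\le2R(G_Q)$. We write $d_Q,n_Q,k_Q$ for the $Q$-averages of $d(h),n(h),k(h)$, and assume $n_Q>0$.

KL denotes the Kullback-Leibler divergence. We use the standard change of measure, valid for bounded $g$:
$$\mathbf E_Q\,g\le \mathrm{KL}(Q\|P)+\ln\mathbf E_P\,e^{g}.\tag{1}$$

Let $\mathrm{kl}(q\|p)$ be the divergence between Bernoulli laws. Let $\mathrm{kl}_+(q\|p)$ equal $\mathrm{kl}(q\|p)$ if $q<p$, and $0$ otherwise. For $\gamma\ge0$ define
$$\Phi_\gamma(p)=\frac{pe^{-\gamma}}{1-p+pe^{-\gamma}}.$$
This function of $p$ is convex and increasing, and $e^{-\gamma}p\le\Phi_\gamma(p)\le p$. For $0<p<1$, direct calculation gives
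$$\mathrm{kl}(q\|\Phi_\gamma(p))=\mathrm{kl}(q\|p)+\gamma q+\ln(1-p+pe^{-\gamma}).\tag{2}$$
Hence $\mathrm{kl}_+(q\|p)=\sup_{\beta\ge0}[-\beta q-\ln(1-p+pe^{-\beta})]$. It follows that $(q,p)\mapsto\mathrm{kl}_+(q\|\Phi_\gamma(p))$ is jointly convex and nondecreasing in $p$.

Finally, for $a,b\ge0$ put
$$\psi(a,b)=a+\sqrt{2ab}+b.$$
With $a\ln(y/a)$ read as $0$ when $a=0$, we have
$$y\ge\psi(a,b)\quad\Longrightarrow\quad y-a-a\ln(y/a)\ge b,\tag{3}$$
and a strict hypothesis gives a strict conclusion. Indeed, $y-a-a\ln(y/a)$ is strictly increasing for $y\ge a$. For $a>0$ and $u=\sqrt{2b/a}$, we have $\psi(a,b)=a(1+u+u^2/2)\le ae^u$, which gives (3) at $y=\psi(a,b)$.

## 3. The PAC-Bayes Theorem for a Fixed Prior over Index Sets

Call a prior *fixed* if it has the form $P_S(\mathbf i,d\sigma)=P_I(\mathbf i)P(d\sigma\mid S_{\mathbf i})$, where both factors are probability distributions and $P_I$ does not depend on $S$. For $Q$ giving no mass to $\mathbf i=[m]$, let $R_S(G_Q)=\mathbf E_Q[k(h)/n(h)]$, and let $\overline Q$ be the distribution proportional to $Q(dh)/n(h)$.

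**Theorem 1** (Laviolette and Marchand, 2007, Theorem 3) *For every reconstruction function, fixed prior and $\delta\in(0,1]$,*
$$\Pr_{S\sim D^m}\left(\forall Q:\ \mathrm{kl}\big(R_S(G_Q)\|R(G_Q)\big)\le\frac{\mathrm{KL}(\overline Q\|P_S)+\ln\frac{m+1}\delta}{m-d_{\overline Q}}\right)\ge1-\delta .$$

If $Q$ uses a single compression size $d$, then $\overline Q=Q$ and $R_S(G_Q)=k_Q/n_Q$. If $Q$ is a point mass and $P_I$ treats sets of equal size alike, the KL term is at least $\ln\binom md$.

## 4. A PAC-Bayes Theorem for Self-Normalized Priors

**Definition 2** *A* weight function *assigns to each pair $(\mathbf i,S_{\mathbf i})$ a finite measure $W(d\sigma\mid\mathbf i,S_{\mathbf i})$ on messages. It is chosen before the data are seen, and its total mass may depend arbitrarily on $(\mathbf i,S_{\mathbf i})$. Let $W_S$ be the resulting measure on pairs $h=(\mathbf i,\sigma)$. For $\gamma\ge0$, the* self-normalized prior *is*
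$$P_{S,\gamma}(dh)=\frac{e^{-\gamma k(h)}\,W_S(dh)}{\int e^{-\gamma k(h')}\,W_S(dh')}.$$

Statements about $P_{S,\gamma}$ are regarded as true when $W_S=0$. Every fixed prior is a self-normalized prior with $\gamma=0$. For a confidence parameter $\delta$, put
$$L(x)=6\ln(x+1)+2+\ln(1/\delta).$$

**Theorem 3** *For every reconstruction function, weight function and $\delta\in(0,1]$,*
$$\Pr_{S\sim D^m}\left(\forall\gamma\ge0,\ \forall Q:\ \ \mathrm{kl}_+\!\left(\frac{k_Q}{n_Q}\,\Big\|\,\Phi_\gamma(r_Q)\right)\le\frac{\mathrm{KL}(Q\|P_{S,\gamma})+L_Q}{m-d_Q}\right)\ge1-\delta,$$
*where*
$$L_Q=L\big(mR(G_Q)\big),\qquad r_Q=\frac{\big[\,mR(G_Q)-\psi(d_Q,L_Q)-1\,\big]_+}{m-d_Q}.$$

Up to lower-order terms, $R(G_Q)\le d_Q/m+(1-d_Q/m)\,r_Q$. The theorem thus concedes a risk of $d_Q/m$ and bounds the remainder by a PAC-Bayes inequality with a data-dependent prior. The inequality survives when $L_Q$ is replaced by a larger number. One can therefore compute a bound with $L(m)$, insert it into $L$, and repeat.

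The following relaxation is easier to read.

**Corollary 4** *The inequality in Theorem 3 implies*
$$mR(G_Q)\le1+\psi(d_Q,L_Q)+e^{\gamma}\,\psi\big(k_Q,\ \mathrm{KL}(Q\|P_{S,\gamma})+L_Q\big).$$

**Proof** Since $(1-q)\ln\frac{1-q}{1-p}\ge p-q$, we have $\mathrm{kl}(q\|p)\ge p-q-q\ln(p/q)$. By (3), $n_Q\Phi_\gamma(r_Q)\le\psi(k_Q,\mathrm{KL}(Q\|P_{S,\gamma})+L_Q)$. Now use $r_Q\le e^\gamma\Phi_\gamma(r_Q)$. ∎

To see what $\gamma>0$ contributes, write $q=k_Q/n_Q$ and $r=r_Q$, and suppose $q<\Phi_\gamma(r)$. By (2), the inequality of Theorem 3 becomes
$$n_Q\,\mathrm{kl}(q\|r)\le\mathrm{KL}(Q\|P_{S,0})+L_Q-\ln\frac{(1-r+re^{-\gamma})^{n_Q}}{\mathbf E_{P_{S,0}}e^{-\gamma k(h)}}.$$
The subtracted logarithm vanishes at $\gamma=0$, where its derivative is $\mathbf E_{P_{S,0}}k(h)-n_Qr$. A small positive $\gamma$ is therefore strictly better than $\gamma=0$ whenever the prior makes more than $n_Qr$ training errors on average.

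We prove Theorem 3 through three lemmas. In the first two, the weights are carried by index sets of one size $d$. We are also given a bounded function $f(h,z)\ge0$ that depends on $S$ only through $S_{\mathbf i}$. We assume that, for some constant $\mu\in[0,m]$ and almost every $h$ under the weights,
$$\mathbf E_{z\sim D}f(h,z)\le1-\mu/m.\tag{4}$$
For $t\in[0,1]$ define
$$\varphi_t(h,z)=1-t+tf(h,z),\qquad Z_t=\int\prod_{j\notin\mathbf i}\varphi_t(h,z_j)\,W_S(dh).$$
For $t<1$, $Z_t$ vanishes only if $W_S=0$. We use the conventions $0/0=0$ and $0^0=1$.

The first lemma controls a ratio of two such normalizers. Its proof averages over random subsamples, a device used by Clarkson and Shor (1989) and Bousquet et al. (2020).

**Lemma 5** *If $0\le t<t'\le1$ and $\eta=t'-t$, then*
$$(1-\eta)^d\ \mathbf E_S\frac{Z_{t'}}{Z_t}\le e^{-\eta\mu}.$$

**Proof** By bounded convergence we may assume $t'<1$. Put $v=1-t'$. For $T\subseteq[m]$, let $U_T$ be the total mass of the measure
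$$W^T(dh)=v^{|\mathbf i\setminus T|}\prod_{j\in T\setminus\mathbf i}\varphi_{t'}(h,z_j)\,W_S(dh),$$
and let
$$V_T=\int v^{2|\mathbf i\setminus T|}\prod_{j\notin\mathbf i}\varphi_{t'}(h,z_j)\,W_S(dh)=\int v^{|\mathbf i\setminus T|}\prod_{j\notin T\cup\mathbf i}\big(v+t'f(h,z_j)\big)\,W^T(dh).$$
Expanding the last product gives
$$V_T=\sum_{J\subseteq[m]\setminus T}v^{m-|T|-|J|}\,(t')^{|J|}\,V_{T,J},\qquad V_{T,J}=\int_{\{\mathbf i\cap J=\emptyset\}}\prod_{j\in J}f(h,z_j)\,W^T(dh).$$

Fix $J$ and condition on the examples outside $J$. This determines the restriction of $W^T$ to $\{\mathbf i\cap J=\emptyset\}$, and also the functions $f(h,\cdot)$ for these $h$. The mass $U_{T,J}$ of this restriction is at most $U_T$. By (4) and independence,
$$\mathbf E_S\frac{V_{T,J}}{U_T}\le\mathbf E_S\frac{V_{T,J}}{U_{T,J}}\le(1-\mu/m)^{|J|}.$$
Summing over $J$ gives $\mathbf E_S[V_T/U_T]\le(1-t'\mu/m)^{m-|T|}$.

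Now let $T$ be independent of $S$ and contain each index independently with probability $t/t'$. Since $(1-t/t')t'=\eta$,
$$\mathbf E_T\,\mathbf E_S\frac{V_T}{U_T}\le(1-\eta\mu/m)^m\le e^{-\eta\mu}.\tag{5}$$

Fix $S$ with $W_S\ne0$. We have
$$\tfrac t{t'}+\big(1-\tfrac t{t'}\big)v=1-\eta,\qquad \tfrac t{t'}\varphi_{t'}+1-\tfrac t{t'}=\varphi_t.$$
Therefore $\mathbf E_Tv^{|\mathbf i\setminus T|}=(1-\eta)^d$ and $\mathbf E_TU_T=(1-\eta)^dZ_t$. By the Cauchy-Schwarz inequality, every $\mathbf i$ of size $d$ satisfies
$$\mathbf E_T\frac{v^{2|\mathbf i\setminus T|}}{U_T}\ge\frac{\big(\mathbf E_Tv^{|\mathbf i\setminus T|}\big)^2}{\mathbf E_TU_T}=\frac{(1-\eta)^d}{Z_t}.$$
The first expression for $V_T$ then yields $\mathbf E_T[V_T/U_T]\ge(1-\eta)^dZ_{t'}/Z_t$. Together with (5), this proves the lemma. ∎

For a long step, the factor $(1-\eta)^d$ is too costly. We therefore take many short steps, and use their geometric mean to avoid a union bound over them.

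**Lemma 6** *Let $\lambda>0$ and suppose $\mu\ge\psi(d,\lambda)$. For all $0\le t\le t'\le1$,*
$$\Pr_{S\sim D^m}\big(Z_{t'}>e^{\lambda}Z_t\big)\le e^{-\lambda}.$$

**Proof** Assume $t<t'$. Put $g(\eta)=\mu\eta+d\ln(1-\eta)$, omitting the second term if $d=0$, and let $\eta_*=1-d/\mu$. The function $g$ is concave with $g(0)=0$, and $g(\eta_*)\ge\lambda$ by (3). Hence $g(\eta)\ge\lambda\eta/\eta_*$ on $[0,\eta_*]$.

Let $\ell=\lceil(t'-t)/\eta_*\rceil$ and $\eta=(t'-t)/\ell$. Then $(1-1/\ell)\eta_*\le\eta\le\eta_*$, so $g(\eta)\ge\lambda(1-1/\ell)$. The arithmetic-geometric mean inequality and Lemma 5 give
$$\mathbf E_S\left(\frac{Z_{t'}}{Z_t}\right)^{1/\ell}\le\frac1\ell\sum_{a=1}^{\ell}\mathbf E_S\frac{Z_{t+a\eta}}{Z_{t+(a-1)\eta}}\le e^{-g(\eta)}\le e^{-\lambda(1-1/\ell)}.$$
Apply Markov's inequality at the level $e^{\lambda/\ell}$. ∎

We return to general weights and sort the classifiers into shells of true risk, as Langford and McAllester (2004) do. Let
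$$s(h)=\max\{\lceil mR(h)\rceil-1,\,0\},\qquad r(h)=\frac{\big[s(h)-\psi\big(d(h),L(s(h))\big)\big]_+}{n(h)}.$$
Then $s(h)\le m-1$ and $s(h)\le mR(h)\le s(h)+1$. Define
$$\Delta_\gamma(h)=n(h)\,\mathrm{kl}_+\!\left(\frac{k(h)}{n(h)}\,\Big\|\,\Phi_\gamma(r(h))\right),$$
with $\Delta_\gamma(h)=0$ whenever $r(h)=0$. This covers the case $n(h)=0$.

**Lemma 7** *For every reconstruction function, weight function and $\delta\in(0,1]$,*
$$\Pr_{S\sim D^m}\Big(\forall\gamma\ge0:\ \mathbf E_{h\sim P_{S,\gamma}}\,e^{\Delta_\gamma(h)-L(s(h))}\le1\Big)\ge1-\delta.$$

**Proof** Let the cell $H_{d,s}$ consist of the $h$ with $d(h)=d$ and $s(h)=s$. It suffices to show that, with probability at least $1-\delta$, all cells and all $\gamma$ satisfy
$$\int_{H_{d,s}}e^{\Delta_\gamma(h)-\gamma k(h)}\,W_S(dh)\le e^{L(s)}\int_{H_{d,s}}e^{-\gamma k(h)}\,W_S(dh).\tag{6}$$
Put $\mu=\psi(d,L(s))$. If $s\le\mu$, then $\Delta_\gamma=0$ on the cell and (6) is trivial. Call the cell *active* otherwise. For an active cell, $d<s$, and $r(h)$ equals $r=(s-\mu)/n\in(0,1)$, where $n=m-d$.

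*The good event.* Given $D$, membership in a cell is determined by $(\mathbf i,S_{\mathbf i},\sigma)$. The restriction of $W$ to a cell is therefore a weight function. For an active cell, let $f(h,z)=1/(1-r)$ if $h$ is correct on $z$, and $f(h,z)=0$ otherwise. Since $r\le(s-\mu)/(m-\mu)$,
$$\mathbf E_zf(h,z)=\frac{1-R(h)}{1-r}\le\frac{m-s}m\cdot\frac{m-\mu}{m-s}=1-\frac\mu m.$$
So (4) holds. For $p\in[0,r]$, the corresponding $Z_{1-p/r}$ equals
$$Y(p)=\int_{H_{d,s}}\Big(\frac pr\Big)^{k(h)}\Big(\frac{1-p}{1-r}\Big)^{n-k(h)}W_S(dh).$$

Let $\lambda_s=\ln\big(s^4(s+1)/\delta\big)\le L(s)$. Consider the inequalities
$$Y(j/n)\le e^{\lambda_s}\,Y(br/s)\tag{7}$$
for all active cells and all integers $0\le j<s$ and $1\le b\le s$ with $j/n\le br/s$. There are at most $s^3$ of them for each $s$. By Lemma 6, the probability that one fails is at most $\sum_{s\ge1}\delta/(s(s+1))=\delta$. Assume that all hold.

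*Removing the grid.* We claim that, for $p\in(0,r]$ and integers $0\le j<np$,
$$Y(j/n)\le e^{2+\lambda_s}\,Y(p).\tag{8}$$
Since $nr\le s$, we have $j<s$, and the grid $\{br/s\}$ has spacing at most $1/n$. We choose a point $p'$ near $p$ as follows.

- If $p>1/2$, let $p'$ be the least grid point that is at least $p$. Then $p'/p\le1+2/n$ and $1-p'\le1-p$.
- If $p\le1/2$, let $p'$ be the largest number not exceeding $p$ among $j/n$ and the grid points. Then $p'\le p$ and $(1-p')/(1-p)\le1+2/n$.

In both cases $p'\ge j/n$ and $Y(p')\le(1+2/n)^nY(p)\le e^2Y(p)$. Moreover $Y(j/n)\le e^{\lambda_s}Y(p')$, either by (7) or because $p'=j/n$. This proves (8).

*Conclusion.* Fix $\gamma$ and take $p=\Phi_\gamma(r)$. Let
$$u_j=e^{-\gamma j}\,W_S\{h\in H_{d,s}:k(h)=j\},\qquad u=\sum_ju_j,\qquad c=\Big(\frac{1-p}{1-r}\Big)^n.$$
Then $Y(p)=cu$. Keeping only the classifiers with $k(h)=j$ shows that $Y(j/n)\ge c\,u_j\,e^{n\,\mathrm{kl}(j/n\|p)}$ for $j<np$. By (8), each of the at most $s$ integers $j<np$ satisfies $u_je^{n\,\mathrm{kl}(j/n\|p)}\le e^{2+\lambda_s}u$. For the other values of $j$, $\mathrm{kl}_+(j/n\|p)=0$. The left side of (6) is thus at most $(se^{2+\lambda_s}+1)u\le e^{L(s)}u$. ∎

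**Proof of Theorem 3** Work on the event of Lemma 7, and fix $\gamma$ and $Q$. As $L$ is concave and increasing, $\mathbf E_QL(s(h))\le L_Q$. Hence (1) gives
$$\mathbf E_Q\Delta_\gamma(h)\le\mathrm{KL}(Q\|P_{S,\gamma})+L_Q.$$
Put $\bar r=\mathbf E_Q[n(h)r(h)]/n_Q$. Jensen's inequality under the distribution $n(h)Q(dh)/n_Q$ gives
$$\mathbf E_Q\Delta_\gamma(h)\ge n_Q\,\mathrm{kl}_+\big(k_Q/n_Q\,\|\,\Phi_\gamma(\bar r)\big).$$
It remains to check that $\bar r\ge r_Q$. Every $h$ satisfies
$$mR(h)\le s(h)+1\le1+\psi\big(d(h),L(s(h))\big)+n(h)r(h).$$
The function $\psi$ is jointly concave and increasing, so averaging gives $mR(G_Q)\le1+\psi(d_Q,L_Q)+n_Q\bar r$. ∎

## 5. Comparison for Stochastic Averages

Theorem 3 bounds the risk only from above. With a fixed prior and $\gamma=0$ it also pays the term $d_Q/m$ needlessly. The two theorems can, however, be used together without any loss in Theorem 1.

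**Proposition 8** *Let $m\ge14$. For any fixed prior and any weight function, with probability at least $1-\delta$, the inequalities of Theorem 1 at level $\delta$ and those of Theorem 3 at level $\delta/2$ all hold.*

**Proof** If $K$ is binomial with parameters $n\ge1$ and $p$, then $\mathbf E\,e^{n\,\mathrm{kl}(K/n\|p)}\le2\sqrt n$ (Maurer, 2004; Germain et al., 2015, Lemma 19). Let $g(h)=n(h)\,\mathrm{kl}(k(h)/n(h)\|R(h))$, with $g(h)=0$ if $n(h)=0$. Conditioning on $S_{\mathbf i}$ gives $\mathbf E_S\mathbf E_{P_S}e^{g}\le2\sqrt m$. So, with probability at least $1-\delta/2$,
$$\mathbf E_{P_S}e^g\le4\sqrt m/\delta\le(m+1)/\delta.$$
Apply (1) to $\overline Q$. By convexity,
$$\mathbf E_{\overline Q}\,g=(m-d_{\overline Q})\,\mathbf E_Q\,\mathrm{kl}\big(k(h)/n(h)\|R(h)\big)\ge(m-d_{\overline Q})\,\mathrm{kl}\big(R_S(G_Q)\|R(G_Q)\big).$$
A union bound with Theorem 3 finishes the proof. ∎

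The gain can be an unbounded factor, even when both theorems start from the same prior and the same reconstruction function. By the upper bound of a theorem we mean the supremum of the risk values that its inequalities allow.

**Proposition 9** *Let $1\le d\le m/2$, and let $W_S=P_S$ be uniform over the index sets of size $d$ and over $M$ messages. Suppose that $\Pr(R(h)\le t)\le(At)^d$ for all $t>0$, when $S\sim D^m$ and $h\sim P_S$. With probability at least $1-\delta$, the following hold for every $Q$ on the support of $P_S$.*

*(a) The upper bound of Theorem 3 is at most $C\big(k_Q+d\ln(4A)+\ln(M/\delta)\big)/m$, for an absolute constant $C$.*

*(b) The upper bound of Theorem 1 is at least $\frac d{4m}\ln\frac m{4Ad}$, even if its term $\ln(m+1)$ is deleted.*

**Proof** Taking $t=1$ shows that $A\ge1$. Put $n=m-d$ and $Z=\mathbf E_{P_S}2^{-k(h)}$. Then
$$\mathbf E_SZ\le\mathbf E\,e^{-nR(h)/2}\le\int_0^\infty\frac n2e^{-nt/2}(At)^d\,dt\le d!\,(4A/m)^d.$$
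So $Z\le d!(4A/m)^d/\delta$ with probability at least $1-\delta$. Assume this, and note that
$$\mathrm{KL}(Q\|P_{S,\ln2})=\mathrm{KL}(Q\|P_S)+k_Q\ln2+\ln Z.\tag{9}$$

(a) Since $\mathrm{KL}(Q\|P_S)\le\ln\big(M\binom md\big)$, the left side of (9) is at most $\Lambda=k_Q+d\ln(4A)+\ln(M/\delta)$. We have $\psi(a,b)\le2(a+b)$. By Corollary 4, every allowed risk value $x/m$ therefore satisfies
$$x\le1+2d+4k_Q+4\Lambda+6L(x).$$
As $\Lambda\ge1$ and $36\ln(x+1)\le x/2+O(1)$, this gives $x\le C\Lambda$.

(b) Put $q=k_Q/n$, $y=(\mathrm{KL}(Q\|P_S)+\ln(1/\delta))/n$ and $u=\frac d{2m}\ln\frac m{4Ad}$. We may assume $u>0$, and we have $u\le1$. Since (9) is nonnegative and $d!\le d^d$, we get $q+y\ge2u$. For $q\le p$ we have $\mathrm{kl}(q\|p)\le-\ln(1-p)$. The upper bound is thus at least $\max\{q,1-e^{-y}\}\ge1-e^{-u}\ge u/2$. ∎

By part (b), neither spreading the posterior nor refining the additive logarithm can close the gap.

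### 5.1 Linear Classifiers

Let the inputs be uniform on the unit sphere of $\mathbb R^{d+1}$ and labelled by a homogeneous halfspace. From $d$ examples, reconstruct the hyperplane through them and the origin. One message bit selects its positive side.

Under the prior, the unit normal is uniform on the sphere. Its angle $\theta$ with the target has density proportional to $\sin^{d-1}\theta$, and $R(h)=\theta/\pi$. Since $\int_0^\pi\sin^{d-1}\theta\,d\theta\ge2/d$, we get $\Pr(\theta\le a)\le a^d$. Proposition 9 applies with $A=\pi$ and $M=2$.

Classifiers with $k(h)=0$ exist almost surely: take any extreme ray of the cone $\{w:y_j\,w\cdot x_j\ge0\text{ for all }j\}$. For any posterior on these classifiers, however unstable the rule that selects it, Theorem 3 certifies a risk of $O((d+\ln(1/\delta))/m)$. The assumption on $D$ serves only to predict the size of this certificate. Its validity does not depend on it.

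## 6. Single Sample-Compressed Classifiers

Suppose that each compression set has finitely many messages. Fix in advance a rule that declares $h$ *admissible* or not by looking only at $(\mathbf i,S_{\mathbf i},\sigma)$. For instance, one may require the classifier to be correct on its own compression set, as is done for the set covering machine. Let $N(S)$ be the number of admissible $h$. Corollary 4, with the counting measure on these $h$ and $\gamma=0$, gives the following.

**Corollary 10** *With probability at least $1-\delta$, every admissible $h$ with $k(h)=0$ satisfies*
$$mR(h)\le\ln N(S)+d+\sqrt{2dL}+2L+1,\qquad\text{where } d=d(h),\ L=L(mR(h)).$$

As an illustration, take $m=10^6$, $d=1000$ and $\delta=0.01$, and suppose that $N(S)\le e^{500}$. Using $L(m)$, the corollary gives a risk below $0.22\%$. Theorem 1, with the uniform prior on sets of size $d$, gives more than $0.78\%$.

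Next, fix a real-valued score $F(\mathbf i,S_{\mathbf i})$ and an ordering of the index sets, and use no messages. Let $h^*$ be given by the first index set that maximizes the score.

**Corollary 11** *With probability at least $1-\delta$,*
$$mR(h^*)\le1+\psi(d(h^*),L)+\psi(k(h^*),L),\qquad\text{where } L=L(mR(h^*)).$$

**Proof** The claim is trivial when $d(h^*)=m$. For a positive integer $\kappa$, give $\mathbf i$ the weight $\exp\big(\kappa^2F(\mathbf i,S_{\mathbf i})-\kappa\,\mathrm{rank}(\mathbf i)\big)$. For every $S$, $P_{S,0}(\{h^*\})\to1$ as $\kappa\to\infty$. The event of Theorem 3 has probability at least $1-\delta$ for each $\kappa$. Hence, with probability at least $1-\delta$, it occurs for infinitely many $\kappa$. Pass to the limit in Corollary 4. ∎

The soft-margin SVM without bias is of this type, with $F$ the optimal value of its objective on $S_{\mathbf i}$ and the sets ordered by size. The leading term $(d+k)/m$ is the one that Campi and Garatti (2023, Theorem 17 and Proposition 8) prove for stable schemes, and we claim no improvement on their bound in this limiting case. What Theorem 3 adds is a guarantee for all the compression sets that do not maximize the score.

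## 7. A Matching Lower Bound

Fix $0\le d<m$ and put $n=m-d$. For a single classifier, Theorem 3 uses the number of errors $k(h)$ and the curve $c_h(\gamma)=-\ln P_{S,\gamma}(\{h\})$.

Consider functions $B(k,c)$ that are nondecreasing in $k$ and, pointwise, in the curve $c$. Call $B$ a *certificate* if
$$\Pr_{S\sim D^m}\big(\forall h:\ R(h)\le B(k(h),c_h)\big)\ge1-\delta$$
for every input space, distribution, reconstruction function and weight function on index sets of size $d$. For a curve $c\ge0$, define
$$\rho(k,c)=\sup\big\{r\in[0,1):\ n\,\mathrm{kl}_+(k/n\|\Phi_\gamma(r))\le c(\gamma)\ \text{ for all }\gamma\ge0\big\}.$$
Theorem 3 shows that a certificate is given by
$$mB(k,c)=1+\psi(d,L(m))+n\,\rho\big(k,\,c+L(m)\big).$$

**Theorem 12** *Let $\delta<1/4$. Every certificate $B$ satisfies, for all $0\le k<n$ and all curves $c\ge0$,*
$$m\,B\big(k,\ c+\ln(18(m+1)^2)\big)\ge d-1+n\,\rho(k,c).$$

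The two expressions differ only by a shift of $O(\ln(m/\delta))$ in the curve and by an additive $O\big(\sqrt{d\ln(m/\delta)}+\ln(m/\delta)\big)$.

The proof combines two known constructions. Order statistics are extremal for stable compression (Paccagnan and Tirlea, 2026), and classifiers with independent errors are extremal for the Occam bound (Langford, 2005). We show that their effects add up, for all $\gamma$ at once.

**Proof** Put $q=k/n$. The set that defines $\rho(k,c)$ contains $q$. It therefore suffices to prove the inequality with $\rho(k,c)$ replaced by any $r\in[q,1)$ in that set. Let $M=\lceil2(n+1)e^{n\,\mathrm{kl}(q\|r)}\rceil$.

*Construction.* An input has independent coordinates $x^0,x^1,\dots,x^M$. The first is uniform on $[0,1]$ and the others are Bernoulli with mean $r$. Every label is $+1$. For $|\mathbf i|=d$ and $\sigma\in[M]$, the classifier $(\mathbf i,\sigma)$ predicts $-1$ exactly when
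$$x^0\le\max_{j\in\mathbf i}x_j^0\quad\text{or}\quad x^\sigma=1,$$
where an empty maximum is $0$. Its weight is $w_{\mathbf i}=\exp(-\kappa\sum_{j\in\mathbf i}x^0_j)$.

Let $\mathbf i^*$ index the $d$ examples with the smallest values of $x^0$, and put $\tau=\max_{j\in\mathbf i^*}x^0_j$. Write $K_\sigma=k(\mathbf i^*,\sigma)$. Each classifier errs on its own $d$ examples, and $(\mathbf i,\sigma)$ errs wherever $(\mathbf i^*,\sigma)$ does. Thus $k(\mathbf i,\sigma)\ge K_\sigma$ for all $\mathbf i$.

*An event of probability greater than $\delta$.* The mean of a binomial law is a median when it is an integer (Kaas and Buhrman, 1980). So $\Pr(\tau\ge(d-1)/m)\ge1/2>2\delta$. Almost surely, $\sum_{\mathbf i}w_{\mathbf i}/w_{\mathbf i^*}\to1$ as $\kappa\to\infty$. We can therefore fix $\kappa$ so that, with probability greater than $2\delta$,
$$\tau\ge(d-1)/m\qquad\text{and}\qquad\sum_{\mathbf i}w_{\mathbf i}\le2w_{\mathbf i^*}.\tag{10}$$

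Given the coordinates $x_j^0$, the $K_\sigma$ are independent binomials with parameters $n$ and $r$. The probability that $K_\sigma=j$ lies between $e^{-n\,\mathrm{kl}(j/n\|r)}/(n+1)$ and $e^{-n\,\mathrm{kl}(j/n\|r)}$ (Cover and Thomas, 1991, Chapter 12). So the probability that no $K_\sigma$ equals $k$ is at most $e^{-2}$. By Markov's inequality, $\sum_\sigma e^{n\,\mathrm{kl}(K_\sigma/n\|r)}$ exceeds $3M(n+1)$ with probability at most $1/3$. Hence, with conditional probability greater than $1/2$,
$$K_*:=\min_\sigma K_\sigma\le k\qquad\text{and}\qquad\sum_\sigma e^{n[\mathrm{kl}(K_\sigma/n\|r)-\mathrm{kl}(q\|r)]}\le9(n+1)^2.\tag{11}$$
Thus (10) and (11) hold together with probability greater than $\delta$. Fix a sample on which they hold and on which the certificate is valid.

*The curve of the best classifier.* Let $h=(\mathbf i^*,\sigma^*)$, where $K_{\sigma^*}=K_*$. For each $\sigma$ and $\gamma$, with $p=K_\sigma/n$, we claim that
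$$-\gamma(K_\sigma-K_*)\le n\big[\mathrm{kl}(p\|r)-\mathrm{kl}(q\|r)+\mathrm{kl}_+(q\|\Phi_\gamma(r))\big].\tag{12}$$
If $p\le q$, the left side is nonpositive, and the right side is nonnegative because $q\le r$. If $p>q$, then $r>0$ and the left side is at most $-n\gamma(p-q)$. By (2),
$$-\gamma(p-q)=\mathrm{kl}(p\|r)-\mathrm{kl}(q\|r)+\big[\mathrm{kl}(q\|\Phi_\gamma(r))-\mathrm{kl}(p\|\Phi_\gamma(r))\big].$$
As $p>q$, the bracket is at most $\mathrm{kl}_+(q\|\Phi_\gamma(r))$. This proves (12).

Combining (10), (11) and (12) gives, for every $\gamma$,
$$c_h(\gamma)\le\ln\Big(2\sum_\sigma e^{-\gamma(K_\sigma-K_*)}\Big)\le c(\gamma)+\ln\big(18(m+1)^2\big).$$
Moreover $k(h)\le k$ and $R(h)=\tau+(1-\tau)r\ge(d-1+nr)/m$. The validity and monotonicity of $B$ finish the proof. ∎

## 8. Conclusion

The prior over compression sets in the PAC-Bayes theorem can be weighted and normalized on the training data. The cost of doing so is $d/m$ to first order, and no monotone certificate based on the same quantities can do better. The resulting theorem applies to arbitrary posteriors and removes the factor $\ln(m/d)$ when the sample shows few serious competitors.

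Two limitations remain. We have not optimized the logarithmic term $L$. The normalizer is also a sum over all compression sets, and although any upper bound on it suffices, computing a good one may be expensive.
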